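# Below the Square Root without Slater's Condition: A Dichotomy for Stochastic Contextual Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Zu and Liu (2025) obtain $\tilde O(\sqrt T)$ regret and constraint violation for stochastic contextual bandits with general constraints, without Slater's condition. We determine when both bounds can be improved by a power of $T$. We give one algorithm, which does not know the context distribution, that retains the $\tilde O(\sqrt T)$ guarantee on every feasible instance. On every semialgebraic instance that has a Lagrange multiplier, its regret and violation are both $O(T^{1/2-\gamma})$ for some instance-dependent $\gamma>0$. Slater's condition may fail, the multiplier set may be unbounded, and optimal policies may be randomized and non-unique. Conversely, on a semialgebraic instance with noisy costs and no multiplier, no algorithm that retains the worst-case guarantee improves the violation by any power of $T$. Both results hold more generally under Hölder error bounds.

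## 1. Introduction

In a contextual bandit with general constraints, a learner sees a context, takes an action, and observes a noisy reward and a vector of signed costs. It seeks high total reward while keeping every total cost nonpositive. Budgets, quotas and parity requirements all take this form. A parity requirement is a pair of opposite inequalities, so no policy satisfies it strictly and Slater's condition fails.

Slivkins et al. (2023) proved $\tilde O(\sqrt T/\delta)$ regret and violation given a known Slater margin $\delta$. Guo and Liu (2024) obtained $\tilde O(T^{3/4})$ without a margin. Theorem 5.1 of Guo, Zu and Liu (2025) gives $\tilde O(\sqrt T)$, using confidence oracles and a known context distribution. Ben Yahmed (2026) then obtained logarithmic regret when the benchmark is a nondegenerate finite linear program. That hypothesis implies Slater's condition, and the violation bound remains $\tilde O(\sqrt T)$. This leaves the following question:

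*On which instances can regret and violation both fall polynomially below $\sqrt T$, while the Slater-free worst-case guarantee is kept?*

We answer it for *tame* instances, those whose primal and dual problems satisfy Hölder error bounds with some exponent $\kappa>0$. First, we give an algorithm that does not know $\kappa$ and achieves $\tilde O(T^{1/2-\kappa/16})$ regret and violation whenever a Lagrange multiplier exists. Second, we show that a multiplier is necessary for any such improvement, and that the gain $\kappa/16$ is optimal within a factor of 8. Third, we prove that every feasible semialgebraic instance is tame. This covers finite context sets, as well as linear, polynomial and ReLU models on a cube.

| Reference | Regret | Violation | Conditions beyond feasibility |
|---|---|---|---|
| Slivkins et al. (2023) | $\tilde O(\sqrt T/\delta)$ | $\tilde O(\sqrt T/\delta)$ | known Slater margin |
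| Guo and Liu (2024) | $\tilde O(T^{3/4})$ | $\tilde O(T^{3/4})$ | none |
| Guo, Zu and Liu (2025) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | known context distribution |
| Ben Yahmed (2026) | $O(\log T)$ | $\tilde O(\sqrt T)$ | nondegenerate finite LP |
| Theorem 5.1(i) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | none |
| Theorem 5.1(ii) | $\tilde O(T^{1/2-\kappa/16})$ | $\tilde O(T^{1/2-\kappa/16})$ | tame, a multiplier exists |
| Corollary 6.2 | $\le0$ for large $T$ | $O(T^{1/2-\kappa/17})$ | as above, $\kappa$ known, $0$ not a multiplier |

*Table 1.* Dependence on $T$ for oracles with polylogarithmic error. The two parts of Theorem 5.1 concern the same algorithm.

## 2. Related Works

Rates below $\sqrt T$ are known for knapsack problems, where a null action provides strict feasibility. They rely on nondegeneracy (Sankararaman and Slivkins, 2021; Chen et al., 2024) or on margin and diversity conditions (Ma, Xia and Jiang, 2023). The closest method is that of Gao et al. (2025) for online linear programming, where rewards and costs are seen before acting. They learn a price and then take small dual steps near it, beating $\sqrt T$ under a dual error bound and a *unique* multiplier. We borrow this localization idea. Bandit feedback, ties among optimal actions and unbounded multiplier sets require the new arguments of Section 5.

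In online convex optimization with stochastic constraints, Wei, Yu and Neely (2020) replaced Slater's condition by a multiplier assumption at the $\sqrt T$ rate. Yu, Lee and Lee (2026) removed that assumption by discounting the exponential potential of Sinha and Vaze (2024). Our worst-case safeguard adapts their construction, and we claim no novelty for it. Sarkar and Sinha (2026) treat adversarial contexts with regression oracles.

Three other ingredients have precedents. Doubling a dual step size after excessive violation appears in Chzhen et al. (2023). Spreading an imbalance over the remaining rounds underlies re-solving (Jasin and Kumar, 2012). Our proof of tameness uses facial reduction (Borwein and Wolkowicz, 1981) as Sturm (2000) did for error bounds.

## 3. Stochastic Constrained Contextual Bandits

**Model.** There are $K$ actions, $m$ constraints and $T\ge16$ rounds. Contexts $x_t$ are i.i.d. from an unknown distribution. Action $a_t$ yields $r_t\in[0,1]$ and $c_t\in[-1,1]^m$. We write $|\cdot|$ for the Euclidean norm.

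**Assumption 3.1.** Given the past, $x_t$ and $a_t$, the means of $r_t$ and $c_t$ are $f(x_t,a_t)$ and $g(x_t,a_t)$.

**Regret and violation.** Let $f(\pi)$ and $g(\pi)$ be the mean reward and cost of a randomized policy $\pi$. We assume that some policy has $g(\pi)\le0$, and set $\nu^*=\max\{f(\pi):g(\pi)\le0\}$. The metrics are those of Guo, Zu and Liu:
$$\mathcal R(T)=T\nu^*-\mathbb E\sum_{t=1}^T r_t,\qquad \mathcal V(T)=\max_i\mathbb E\sum_{t=1}^T c_{t,i}.$$

**Assumption 3.2.** Before round $t$, an oracle supplies functions $\hat f_t,\hat g_t$ and a width $\varepsilon_t(x,a)\in[0,1]$. For a known $U\in[\log T,T]$, with probability at least $1-1/T$,
$$|\hat f_t-f|\le\varepsilon_t,\quad \|\hat g_t-g\|_\infty\le\varepsilon_t\quad\text{for all }t,x,a,\qquad \sum_t e_t^2\le U,$$
where $e_t=\varepsilon_t(x_t,a_t)$.

Guo, Zu and Liu assume such a bound with $U$ logarithmic in $T$ and in the sizes of the function classes. We need it only along the played actions.

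**Multipliers.** For $\mu=(\mu_0,\lambda)\in\mathbb R_+^{1+m}$, put
$$H(\mu)=\mathbb E\max_a\big[\mu_0(f(x,a)-\nu^*)-\langle\lambda,g(x,a)\rangle\big]\ge0.$$
The zero set $\mathcal N$ of $H$ is a closed convex cone. The set of Lagrange multipliers is $\Lambda^*=\{\lambda:(1,\lambda)\in\mathcal N\}$.

This set is nonempty under Slater's condition, and for every finite context set. It is also nonempty if some feasible policy has all action probabilities bounded away from zero (Rockafellar, 1970, Theorem 28.2). The last case includes parity of selection rates across groups, where Slater's condition fails.

**Definition 3.3.** An instance is *$\kappa$-tame*, for $\kappa\in(0,1]$, if there is a constant $C_0$ such that:

- **(P)** Whenever $s\in[0,1]$, $f(\pi)\ge\nu^*-s$ and $g(\pi)\le s\mathbf1$, some optimal policy $\pi'$ has $\mathbb E\|\pi(x)-\pi'(x)\|_1\le C_0s^\kappa$.
- **(D)** Whenever $\mu\ge0$ and $|\mu|\le1$, we have $\operatorname{dist}(\mu,\mathcal N)\le C_0H(\mu)^\kappa$.

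## 4. The Calibrate–Localize–Repay Framework

Set
$$\ell=\log T,\quad\theta=\sqrt{U/T},\quad B=\ell\sqrt{TU},\quad n_0=\lceil U/\sqrt\theta\rceil,\quad n_1=\lceil T\sqrt\theta\rceil,$$
and $\zeta=8m\ell(K+m)\theta^{1/4}$. To *play at price* $\lambda\in\mathbb R^m$ means to choose
$$a_t\in\arg\max_a\big\{\hat f_t(x_t,a)-\langle\lambda,\hat g_t(x_t,a)\rangle+(1+\|\lambda\|_1)\varepsilon_t(x_t,a)\big\}$$
and to record $z_t=c_t+y_t$, where $y_{t,i}=2\cdot\mathbb 1\{\lambda_i<0\}$ is a virtual slack.

---

**Algorithm CLR**

If $\theta>(m\ell)^{-6}$, go directly to the Safeguard.

- **Calibrate.** Play uniformly random actions for $n_0$ rounds. On $[0,\ell]^m$, form
$$\hat D(\lambda)=\frac1{n_0}\sum_{t\le n_0}\max_a\big(\hat f_t-\langle\lambda,\hat g_t\rangle\big)(x_t,a),\qquad\hat\Lambda=\{\hat D\le\min\hat D+2\zeta\}.$$
Let $u$ be the center of the John ellipsoid of $\hat\Lambda$, taken in its affine hull. Let $\hat P$ project orthogonally onto the span of the semi-axes of length at least $1/\ell$.

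- **Subroutine Run$(\omega,b)$.** Start with $Q=0$. In each round, play at price $u+\omega Q/B$ and add $z_t-b$ to $Q$. The run *overflows* and stops if $|Q|>B$.

- **Localize.** Until round $T-n_1$, execute Run$(\omega,0)$. Start with $\omega=\theta$, and restart with $\omega$ doubled after each overflow. If $\omega$ would exceed $1$, go to the Safeguard.

- **Repay.** Let $S$ be the sum of $z_t$ over the Localize stage. For the last $n_1$ rounds, execute Run$(1,b)$ with $b=-(I-\hat P)S/n_1$. On overflow, go to the Safeguard.

- **Safeguard.** Set $\eta_0=1/(6\sqrt{TU})$ and $w=\mathbf1$. In each remaining round, play at price $\eta_0w$ and multiply each $w_i$ by $1+\eta_0(c_{t,i}-2e_t)$.

---

**Calibration** estimates the shape of $\Lambda^*$ and a point well inside it.

**Localization** makes the Lagrangian regret at that point small. This already forces the expected imbalance *parallel* to $\Lambda^*$ to be small.

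**Repayment** corrects only the *perpendicular* imbalance. Along $\Lambda^*$ the value function has a kink, so correcting the noise in those directions would itself cost order $\sqrt T$.

Apart from the oracle and one ellipsoid computation in dimension $m$, each round takes $O(Km)$ operations.

## 5. Theoretical Results

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, CLR satisfies the following.*

*(i) On every feasible instance, $\max\{\mathcal R(T),\mathcal V(T)\}\le C_m\sqrt{TU}\log^3T$, where $C_m$ depends only on $m$.*

*(ii) On every $\kappa$-tame instance with $\Lambda^*\neq\emptyset$,*
$$\max\{\mathcal R(T),\mathcal V(T)\}=\tilde O\Big(\sqrt{TU}\,(U/T)^{\kappa/16}\Big).$$

*Remark 5.2.* For logarithmic $U$, part (i) recovers the bound of Guo, Zu and Liu without knowledge of the context distribution, and part (ii) improves its exponent. The constant in (ii) depends on $m,K,\kappa,C_0,\Lambda^*$ and the number $\beta$ in Lemma 5.5, and it can be very large. As in their theorem, violation is the expectation of a signed sum.

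Throughout this section we may assume that the confidence bounds always hold and that $\sum_te_t^2\le2U$. To arrange this, switch to the exact oracle with zero width as soon as a bound would fail or the sum has exceeded $U$. Each metric changes by at most $2$.

### 5.1. A Unified Bound on Regret and Drift

Regard $(a,y)$, with $y\in\{0,2\}^m$, as a single decision. For a policy over such pairs, let $z(\pi)$ be the mean of $g+y$. For $\lambda\in\mathbb R^m$, define
$$L_\lambda=f-\langle\lambda,g+y\rangle,\qquad D(\lambda)=\mathbb E\max_{a,y}L_\lambda(x,a,y),\qquad\Gamma=D-\nu^*.$$
The function $\Gamma$ is convex and $3\sqrt m$-Lipschitz. It equals $H(1,\cdot)$ on $\mathbb R_+^m$, and
$$\Gamma(\lambda)\ge\Gamma(\lambda^+)+\|\lambda^-\|_1\ge0.\tag{1}$$

Let $\mathbb E_t$ condition on the history before $x_t$, and let $\lambda_t$ be the price in round $t$. Write $\bar z_t=\mathbb E_tz_t$, $\Gamma_t=\Gamma(\lambda_t)$ and $\rho_t=(1+\|\lambda_t\|_1)e_t$.

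If the algorithm enters the Calibrate stage, then $\theta\le(m\ell)^{-6}$. Consequently there are at most $\ell$ Localize runs, and in every run
$$|Q|\le2B,\qquad|\lambda_t-u|\le1,\qquad n_1|b|\le2\ell B,\qquad|b|\le1.\tag{2}$$

**Lemma 5.3.** *In every round played at a price, $(a_t,y_t)$ maximizes $L_{\lambda_t}(x_t,\cdot,\cdot)$ up to $2\rho_t$, and*
$$\Gamma_t+\nu^*-\mathbb E_tr_t+\langle\lambda_t,\bar z_t\rangle\le2\mathbb E_t\rho_t.\tag{3}$$
*Consider a run of $n$ rounds with step $\eta=\omega/B$ and final queue $Q$. For every $v\in\mathbb R^m$ and every orthogonal projection $\Pi$,*
$$\sum_t\langle\Pi(\lambda_t-v),z_t-b\rangle\ge\frac\eta2|\Pi Q|^2-2B|u-v|-8m\eta n.\tag{4}$$

*Proof.* The optimistic score bounds $f-\langle\lambda_t,g\rangle$ from above and exceeds it by at most $2\rho_t$ at $a_t$. The slack $y_t$ maximizes $-\langle\lambda_t,y\rangle$. Taking $\mathbb E_t$ gives (3). For (4), write $\lambda_t-v=(u-v)+\eta Q_t$, expand $|\Pi Q_{t+1}|^2-|\Pi Q_t|^2$, and use $|z_t-b|^2\le16m$. ∎

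**Proof of Theorem 5.1(i).** Calibration contributes at most $n_0\le2\sqrt{TU\theta}$ to either metric.

In a run, (2) gives $|\sum z_t|\le2B+n_1|b|$, and $c_t\le z_t$. By (3) and (4) with $v=0$ and $\Pi=I$, the expected regret of the run, conditional on its start, is at most
$$2\mathbb E\sum\rho_t+2B|u|+8mT/B+(|u|+1)n_1|b|.\tag{5}$$
This is $O(\ell B)$ for a Localize run and $O(\ell^2B)$ for the Repay run.

In the Safeguard, $y_t=0$ and $\Phi=\sum_iw_i$ has increments $\langle\lambda_t,c_t\rangle-2\|\lambda_t\|_1e_t$. Summing (3) therefore gives
$$\mathbb E\sum(\nu^*-r_t)+\mathbb E\Phi_{\rm end}\le m+2\sqrt{2TU}.$$
This bounds the regret. Since regret is at least $-T$, it also gives $\mathbb E\Phi_{\rm end}\le m+4T$. From $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we get $\log\Phi_{\rm end}\ge\eta_0\sum c_{t,i}-1$. By Jensen's inequality, the violation is at most $6\sqrt{TU}(1+\log(m+4T))$. Both bounds hold conditionally on the history at which the Safeguard starts. ∎

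### 5.2. Regret Analysis

Assume the hypotheses of part (ii), and put $\sigma=\theta^{\kappa/4}$. We write $\lesssim$ for inequality up to an instance-dependent constant times a fixed power of $\ell$. We may assume that $T$ is large and that $\sigma\le\ell^{-C}$ for any fixed $C$, since otherwise (i) implies (ii).

Let $W$ be the linear subspace parallel to the affine hull of $\Lambda^*$, and let $P$ project orthogonally onto $W$. The next lemma is proved in Appendix A.

**Lemma 5.4.** *For $|\lambda|\le2m\ell$,*
$$\operatorname{dist}(\lambda,\Lambda^*)\lesssim\Gamma(\lambda)^\kappa.\tag{6}$$
*With probability at least $1-2T^{-2}$, calibration succeeds in the following sense: $\|\hat P-P\|\lesssim\sigma$, and some $v\in\Lambda^*$ satisfies*
$$|u-v|\lesssim\sigma,\qquad v+\{p\in W:|p|\le1/(2\ell)\}\subseteq\Lambda^*.$$

Condition on a successful calibration. Define the Lagrangian regret
$$\Delta_t=\nu^*-\mathbb E_tr_t+\langle v,\bar z_t\rangle.$$
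This expression is nonnegative when $v$ is replaced by any multiplier. Moving $v$ by $1/(2\ell)$ in the direction $-P\bar z_t$ shows that
$$|P\bar z_t|\le2\ell\Delta_t.\tag{7}$$
Inequality (3) now reads
$$\Gamma_t+\Delta_t+\langle\lambda_t-v,\bar z_t\rangle\le2\mathbb E_t\rho_t.\tag{8}$$
Together with (4), this gives for every Localize run, conditionally on its start,
$$\mathbb E\sum(\Gamma_t+\Delta_t)\lesssim B.\tag{9}$$

To improve (9), we must avoid paying for estimation errors among actions that are all optimal. Choose an optimal policy $\pi^\circ$ that maximizes the expected size of its support plus the number of its slack constraints. A countable mixture of a maximizing sequence attains this maximum. Every optimal policy is then almost surely supported within the support of $\pi^\circ$, and is slack only on $J=\{i:g_i(\pi^\circ)<0\}$.

Call $(a,y)$ *good* at $x$ if $\pi^\circ(a\mid x)>0$ and $y_i=0$ for all $i\notin J$. Extend $\pi^\circ$ by drawing the $y_i$ independently with means $-g_i(\pi^\circ)$. Then $z(\pi^\circ)=0$, and $\pi^\circ$ gives positive probability to exactly the good pairs. Let $I_t$ indicate that $(a_t,y_t)$ is not good at $x_t$.

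**Lemma 5.5.** *There are an orthogonal projection $\Pi$ and a number $\beta>0$, depending only on the instance, such that*
$$\Delta_t+\langle\Pi(\lambda_t-v),\bar z_t\rangle\le\mathbb E_t\big[(2\rho_t+4\sqrt m\,\Gamma_t/\beta)I_t\big].\tag{10}$$
*Moreover, $\mathbb E\sum I_t\lesssim T\sigma^4$ over any Localize run.*

*Proof.* Let $\mathcal Z$ be the convex set of values $z(\pi)$ over policies that use only good pairs. Let $F$ be its span, and let $\Pi$ project onto $F^\perp$.

Suppose $\langle p,\cdot\rangle\le0$ on $\mathcal Z$. Then $\pi^\circ$ maximizes $\langle p,z(\pi)\rangle$ among these policies. Since it charges every good pair, all good pairs almost surely share the same value of $\langle p,g+y\rangle$, and so $p\perp F$. This has two consequences. By separation, $\mathcal Z$ contains a ball of $F$ about $0$, of some radius $\beta>0$. Taking $p$ in a basis of $F^\perp$, all good pairs at $x$ almost surely share the same $\Pi(g+y)$.

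Because $\Gamma(v)=0$, good pairs almost surely maximize $L_v$. Hence
$$\Gamma(\lambda)\ge\sup_{z\in\mathcal Z}\langle v-\lambda,z\rangle\ge\beta|(I-\Pi)(\lambda-v)|.\tag{11}$$

Let $\delta_t$ be the suboptimality of $(a_t,y_t)$ for $L_v$ at $x_t$. Let $\xi_t$ be $g(x_t,a_t)+y_t$ minus the mean of $g+y$ under $\pi^\circ(x_t)$. Then $\mathbb E_t\delta_t=\Delta_t$, $\mathbb E_t\xi_t=\bar z_t$ and $|\xi_t|\le4\sqrt m$.

If $I_t=0$, then $\delta_t=0$ and $\Pi\xi_t=0$. If $I_t=1$, comparing the played pair with $\pi^\circ(x_t)$ in Lemma 5.3 gives $\delta_t+\langle\lambda_t-v,\xi_t\rangle\le2\rho_t$. Bounding the $F$-component by (11) and taking $\mathbb E_t$ proves (10).

For the last claim, use the algorithm's decision rule in the rounds of the run and $\pi^\circ$ in all other rounds. Average over the $T$ rounds and over the randomness to obtain a policy $\bar\pi$. By (2) and (5), $|z(\bar\pi)|\lesssim\theta$ and $\nu^*-f(\bar\pi)\lesssim\theta$. By (P), its action marginal is at distance $\lesssim\theta^\kappa=\sigma^4$ from an optimal policy. So it leaves the support of $\pi^\circ$ with probability $\lesssim\sigma^4$. For $i\notin J$, its mean slack $z_i(\bar\pi)-g_i(\bar\pi)$ is also $\lesssim\sigma^4$. ∎

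The term $\Gamma_tI_t$ in (10) could still be large if the sum in (9) were concentrated on the few rounds with $I_t=1$. The next proof excludes this. A run that never starts is treated as empty.

**Lemma 5.6.** *The Localize run with parameter $\omega$ satisfies $\mathbb E\sum\Delta_t\lesssim B(\sigma+\omega)$. The run with parameter $\omega^*\in[\sqrt\sigma,2\sqrt\sigma)$ overflows with probability $\lesssim\sqrt\sigma$.*

*Proof.* Put $\tau=\theta/\sigma^2$ and $\eta=\omega/B\le\theta$. Let $\lambda_t'$ be the projection of $\lambda_t$ onto $\{\Gamma\le\tau\}$, and let $d_t=|\lambda_t-\lambda_t'|$. Then
$$d_{t+1}^2\le d_t^2+2\eta\langle\lambda_t-\lambda_t',z_t\rangle+9m\eta^2.$$
Since $D(\lambda_t')\ge\mathbb E_tr_t-\langle\lambda_t',\bar z_t\rangle$, inequality (3) gives
$$\langle\lambda_t-\lambda_t',\bar z_t\rangle\le-(\Gamma_t-\tau)^++2\mathbb E_t\rho_t.$$
If $\Gamma_t\le\tau/2$, then $d_t=d_{t+1}=0$, because one step changes $\Gamma$ by at most $9m\eta\le\tau/2$. By (9), the expected number of other rounds is $\lesssim B/\tau\lesssim T\sigma^2$. Summing and applying Cauchy–Schwarz,
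$$\frac{\mathbb Ed_{\rm end}^2-d_1^2}{2\eta}+\mathbb E\sum(\Gamma_t-\tau)^+\le\mathbb E\sum(2\rho_t+5m\eta)\mathbb 1\{\Gamma_t>\tau/2\}\lesssim B\sigma.$$
Here $d_1\le|u-v|\lesssim\sigma$ and $d_1^2-d_{\rm end}^2\le2d_1\eta|Q|$. Therefore
$$\mathbb E\sum(\Gamma_t-\tau)^+\lesssim B\sigma,\qquad\mathbb Ed_{\rm end}^2\lesssim\sigma^2+\omega\sigma.\tag{12}$$

Lemma 5.5 now gives $\mathbb E\sum\Gamma_tI_t\lesssim\tau T\sigma^4+B\sigma\lesssim B\sigma$. By Cauchy–Schwarz, it also gives $\mathbb E\sum\rho_tI_t\lesssim B\sigma^2$. Sum (10) and use (4) with $\eta T\le\omega B$. This proves the first claim.

Now take $\omega=\omega^*$. An overflow requires one of
$$\Big|\sum(z_t-\bar z_t)\Big|,\qquad\Big|P\sum\bar z_t\Big|,\qquad|(I-P)Q|$$
to exceed $B/3$. The first does so with probability at most $1/T$ by Azuma's inequality, as $B^2\ge T\ell^3$. The second does so with probability $\lesssim\sqrt\sigma$, by (7), the first claim and Markov's inequality. For the third, (6) and $\tau^\kappa\le\sigma$ give
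$$\frac{\omega}{B}|(I-P)Q|\le|u-v|+d_{\rm end}+\operatorname{dist}(\lambda'_{\rm end},\Lambda^*)\lesssim\sigma+d_{\rm end}.$$
By (12), its probability is $\lesssim(\sigma^2+\omega\sigma)/\omega^2\lesssim\sqrt\sigma$. ∎

### 5.3. Violation Analysis

**Lemma 5.7.** *The Repay run satisfies $\mathbb E\sum\Delta_t\lesssim B\sigma$ and $\mathbb E|Q|^2\lesssim B^2\sigma$. In particular, it overflows with probability $\lesssim\sigma$.*

*Proof.* By (2), $|b|\lesssim\sqrt\theta$. Since $\hat Pb=0$, also $|Pb|\lesssim\sigma\sqrt\theta$. Thus (6) gives, for some $A\le1$ with $A\lesssim\sqrt\theta$,
$$|\langle\lambda_t-v,b\rangle|\le\operatorname{dist}(\lambda_t,\Lambda^*)|b|+2|Pb|\le A\Gamma_t^\kappa+A\sigma\le\Gamma_t+A^{1+\kappa}+A\sigma.$$
The last step follows by considering $\Gamma_t\le A$ and $\Gamma_t>A$ separately. Insert this in (8), sum, and apply (4) with $\Pi=I$ and $\eta=1/B$:
$$\mathbb E\sum\Delta_t+\frac{\mathbb E|Q|^2}{2B}\lesssim\sqrt{n_1U}+n_1\sigma\sqrt\theta+B\sigma+\frac{n_1}B\lesssim B\sigma.\qquad∎$$

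**Proof of Theorem 5.1(ii).** Let $G=\sum\Delta_t$ and $Z=\sum z_t$, both summed over all runs. A Localize run with $\omega>\omega^*$ starts only if the $\omega^*$ run overflows. Apply (9) to those runs, and Lemmas 5.6 and 5.7 to the others. This gives $\mathbb EG\lesssim B\sqrt\sigma$. The same lemmas show that the Safeguard is used with probability $\lesssim\sqrt\sigma$.

By (7), $|P\,\mathbb EZ|\le2\ell\,\mathbb EG$. If the Safeguard is not used, the choice of $b$ gives $(I-\hat P)Z=(I-\hat P)Q$, where $Q$ is the final Repay queue. In all cases $|Z|\lesssim B$. Since $\|\hat P-P\|\lesssim\sigma$, we get $\mathbb E|(I-P)Z|\lesssim B\sqrt\sigma$. Hence
$$|\mathbb EZ|\lesssim B\sqrt\sigma.$$

Over the runs, the violation is at most $|\mathbb EZ|$ and the regret equals $\mathbb EG-\langle v,\mathbb EZ\rangle$. The Safeguard adds $\lesssim B\sqrt\sigma$ in expectation. Calibration adds $n_0\lesssim B\sqrt\sigma$, and its failure adds $O(1)$. Finally, $\sqrt\sigma=(U/T)^{\kappa/16}$. ∎

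## 6. CLR for Semialgebraic Models

Call an instance *semialgebraic* if it satisfies three conditions:

- The context space is $\mathcal X=\{1,\dots,n\}\times[0,1]^k$ with $k\ge0$.
- The context density is bounded above and away from zero.
- Each $f(\cdot,a)$ and $g_i(\cdot,a)$ is Lipschitz and semialgebraic.

**Theorem 6.1.** *Every feasible semialgebraic instance is $\kappa$-tame for some $\kappa>0$. Consequently, if it has a multiplier and $U=\tilde O(1)$, then CLR has regret and violation $O(T^{1/2-\gamma})$ for some $\gamma>0$.*

The proof is in Appendix B. For finite context sets, both (P) and (D) concern systems of linear inequalities, and Hoffman's error bound gives $\kappa=1$. When $\kappa$ is known and the constraints reduce the optimal reward, the regret can be removed entirely.

**Corollary 6.2.** *In Theorem 5.1(ii), suppose that $U=\tilde O(1)$, $\kappa$ is known and $0\notin\Lambda^*$. Reserve the last $n=\lceil T^{1/2-\kappa/17}\rceil$ rounds for play at price $0$, and use CLR before them. Then $\mathcal V(T)=O(T^{1/2-\kappa/17})$, and $\mathcal R(T)\le0$ for all large $T$. Part (i) still holds on every instance.*

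*Proof.* The reserved rounds add at most $n$ to either metric. By (3), their regret is at most $-n\Gamma(0)+2\sqrt{2nU}$, where $\Gamma(0)>0$. The earlier rounds contribute at most $o(n)$. ∎

## 7. Lower Bounds

Tame instances need not have a multiplier. For example, take $x$ uniform on $[0,1]$, $a\in\{0,1\}$, $f=a$ and $g=a(x-\frac12)/2+\frac1{16}$. Relaxing the constraint by a small $s$ raises the optimal reward by $2\sqrt s$, so $\Lambda^*=\emptyset$. On every such instance, the worst-case guarantee rules out a better exponent.

**Theorem 7.1.** *Fix a feasible $\kappa$-tame instance with $\Lambda^*=\emptyset$ and $\|g\|_\infty\le1/2$. Given the context and action, let the cost coordinates be $\pm1$-valued and independent of each other and of the reward. Let the oracle return $f,g$ with width $t^{-1/2}$. Consider any algorithm whose regret and violation are at most $T^{1/2+o(1)}$ uniformly over feasible instances with $U=1+\log T$. On the fixed instance, its violation is not bounded above by $O(T^{1/2-\gamma})$ for any $\gamma>0$. This holds even if the context distribution is known.*

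*Proof.* Suppose that $\mathcal V(T)\le CT^{1/2-\gamma}$. Constants below do not depend on $T$. Define
$$\phi(b)=\max\{f(\pi):g(\pi)\le b\mathbf1\}-\nu^*.$$
This function is concave and nondecreasing, and $\phi(b)\le C_0b^\kappa$ on $[0,1]$ by (P). For $b>0$ the relaxed problem is strictly feasible, so some $\lambda_b\ge0$ satisfies
$$\Gamma(\lambda_b)+b\|\lambda_b\|_1=\phi(b).\tag{13}$$
As $\Lambda^*=\emptyset$, we have $\phi(b)>0$. Also $\mathcal N=\{0\}\times\mathcal N_0$ for a cone $\mathcal N_0$, and $\langle v,g(\pi)\rangle\ge0$ for all $v\in\mathcal N_0$ and all policies $\pi$.

*Change of measure.* Put $s=T^{-1/2}$. Let $\mathbb E'$ refer to the instance with costs of mean $g-s\mathbf1$, for which the same oracle is valid. Each observed cost coordinate has likelihood ratio $1+Y$, where $Y$ has conditional mean zero and $|Y|\le2s$. So for each fixed $q>1$, the $q$-th moment of the full likelihood ratio is at most $(1+C_qs^2)^{mT}=O(1)$.

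Let $\bar\pi$ be the random average of the algorithm's $T$ decision rules. For $v\in\mathcal N_0$ with $\|v\|_1=1$, the variable $X=\langle v,g(\bar\pi)\rangle$ lies in $[0,1]$ and has $\mathbb EX\le Cs^{1+2\gamma}$. Hölder's inequality with large $q$ gives $\mathbb E'X\le C(\mathbb EX)^{1-1/q}\le Cs^{1+\gamma}$.

Put $\pi'=\mathbb E'\bar\pi$. Using also the worst-case guarantee on the second instance, for some $1\le A=s^{-o(1)}$ we have
$$f(\pi')\ge\nu^*+\phi(s)-As,\qquad g(\pi')\le As\mathbf1,\qquad\langle v,g(\pi')\rangle\le C|v|s^{1+\gamma}\quad(v\in\mathcal N_0).$$

Fix $v^\circ\in\mathcal N_0$ of maximal support. Since $\langle v^\circ,g(\pi')\rangle\ge0$, we have $|g_i(\pi')|\le CAs$ on that support. Off it, every $v\in\mathcal N_0$ vanishes. Hence, for all $\lambda\ge0$ and $v\in\mathcal N_0$,
$$\langle\lambda,g(\pi')\rangle\le C|v|s^{1+\gamma}+CAs|\lambda-v|.\tag{14}$$

*Comparison of two scales.* Take $b=s^{1+\iota}$ with $0<\iota<\min\{\gamma,\kappa^2\}$. By (13) and $\phi(b)\ge b\phi(1)$, we have $1+|\lambda_b|\le C\phi(b)/b$. Apply (D) to the normalization of $(1,\lambda_b)$. This yields $v\in\mathcal N_0$ with
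$$1+|\lambda_b-v|\le C\frac{\phi(b)}b\phi(b)^\kappa,\qquad|v|\le C\frac{\phi(b)}b.$$
The term $1$ appears because every point of $\mathcal N$ has first coordinate zero. Now (13) and (14) give
$$\phi(s)\le As+\Gamma(\lambda_b)+\langle\lambda_b,g(\pi')\rangle\le\phi(b)\big(1+Cs^{\gamma-\iota}+CAs^{\kappa^2-\iota}\big)\le2\phi(b)$$
for all large $T$. By concavity and monotonicity, $\phi(s)\le4\phi(s^{1+\iota})$ for every small real $s>0$. Iterating gives $\phi(s)\le4^jC_0s^{\kappa(1+\iota)^j}\to0$, which contradicts $\phi(s)>0$. ∎

**Proposition 7.2.** *Fix $\kappa\in(0,1)$. For all large $T$, there are two $\kappa$-tame instances with $C_0=6$, $\Lambda^*=[0,\infty)$ and $U=2+\log T$, such that every algorithm has regret $\Omega(T^{1/2-\kappa/2})$ on one of them.*

*Proof.* Let $g\equiv0$, so (D) is trivial. Put $s=T^{-(1-\kappa)/(2-\kappa)}$ and $p=s^{\kappa/(1-\kappa)}$, so that $Tps^2=1$. Use two actions with Bernoulli rewards. Their means are $\frac12$ and $\frac12\pm s$ in a context of probability $p$, and $\frac12$ and $0$ in the other context.

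A policy with suboptimality $h\le1$ is within $4h+2\min\{p,h/s\}\le6h^\kappa$ of the optimal one, which is (P). The oracle predicts $\frac12$ with width $s$ for the uncertain mean and is exact elsewhere. Then $\mathbb E\exp(\sum e_t^2)\le e^2$, which gives Assumption 3.2.

The two histories have Kullback–Leibler divergence $O(Tps^2)=O(1)$. By the Bretagnolle–Huber inequality, in each round the two error probabilities in the rare context sum to $\Omega(1)$. So one instance has regret $\Omega(Tps)=\Omega(T^{(1-\kappa)/(2-\kappa)})$, and this exponent is at least $1/2-\kappa/2$. ∎

In these instances $F=\{0\}$, so the constants in Theorem 5.1(ii) do not depend on $T$. The gain $\kappa/16$ therefore cannot be raised above $\kappa/2$.

## 8. Conclusion

Among tame instances, the existence of a Lagrange multiplier decides whether the Slater-free $\sqrt T$ guarantee can be kept and also improved by a power of $T$. A single algorithm obtains the improvement whenever a multiplier exists. The exact exponent, between the gains $\kappa/16$ and $\kappa/2$, remains open.

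## A. Proof of Lemma 5.4

**The error bound.** Fix $\lambda^*\in\Lambda^*$. On the stated range $\Gamma\lesssim1$, so by (1) it suffices to treat $\lambda\ge0$. By (D) and homogeneity, some $(\mu_0,\lambda')\in\mathcal N$ lies at distance $h\lesssim\Gamma(\lambda)^\kappa$ from $(1,\lambda)$. Since $\mathcal N$ is a convex cone,
$$\frac{\lambda'+h\lambda^*}{\mu_0+h}\in\Lambda^*.$$
As $1\le\mu_0+h\le1+2h$, this point is within $h(1+|\lambda^*|+2|\lambda|)$ of $\lambda$. This proves (6).

**Uniform estimation.** During calibration, the conditional mean of $e_t$ given the past and $x_t$ is at least $\max_a\varepsilon_t(x_t,a)/K$. By Azuma's inequality, with probability $1-T^{-2}$,
$$\sum_{t\le n_0}\max_a\varepsilon_t(x_t,a)\le K\big(\sqrt{2n_0U}+\sqrt{n_0\ell}\big)\le3Kn_0\theta^{1/4}.$$
So replacing the oracle's estimates by $f,g$ changes $\hat D$ by at most $3K(1+m\ell)\theta^{1/4}$.

The resulting summands are i.i.d., bounded by $1+m\ell$, and $1$-Lipschitz in $\|\cdot\|_1$. Apply Hoeffding's inequality on a grid of spacing at most $\ell\theta^{1/4}$ with at most $T^m$ points. With probability $1-T^{-2}$, their average is uniformly within $(3m+1)(1+m\ell)\theta^{1/4}$ of $D$.

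Thus $|\hat D-D|\le\zeta$ on $[0,\ell]^m$. For large $T$ this box meets $\Lambda^*$. Hence $\hat\Lambda$ contains $\Lambda^*\cap[0,\ell]^m$, and $\Gamma\le4\zeta$ on $\hat\Lambda$. By (6), every point of $\hat\Lambda$ is within some $\xi\lesssim\sigma$ of $\Lambda^*$. We may assume $\xi\le1/(4\ell)$.

**Geometry.** Let $d=\dim W$. For large $T$, the set $\Lambda^*\cap[0,\ell]^m$ contains a $d$-dimensional ball of radius $m/\ell$. By John's theorem, the ellipsoid lies inside $\hat\Lambda$ and its $m$-fold dilate contains $\hat\Lambda$. It therefore has at least $d$ semi-axes of length at least $1/\ell$.

For a unit vector $p$ in the range of $\hat P$, both $u\pm p/\ell$ are within $\xi$ of $\Lambda^*$. So $|(I-P)p|\le\ell\xi<1$. It follows that $\hat P$ has rank exactly $d$ and that $\|\hat P-P\|\le\ell\xi$.

Let $v$ be the projection of $u$ onto the affine hull of $\Lambda^*$, so $|u-v|\le\xi$. For each unit $p\in W$,
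$$\sup_{\lambda\in\Lambda^*}\langle p,\lambda-v\rangle\ge\frac{|\hat Pp|}\ell-\xi\ge\frac1\ell-2\xi\ge\frac1{2\ell}.$$
Since $\Lambda^*$ is closed and convex, it contains the asserted ball about $v$. ∎

## B. Proof of Theorem 6.1

We use two standard facts.

**(F1)** If $\chi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\chi$ does, then $|\psi|^N\le C|\chi|$ for some $N,C$. This is the Łojasiewicz inequality (Bochnak et al., Corollary 2.6.7).

**(F2)** If $G>0$ is semialgebraic on a cube, then $\operatorname{vol}\{G\le t\}\le Ct^\alpha$ for some $C,\alpha>0$. Indeed, $G$ is continuous off the zero set of a nonzero polynomial $q$. Some $q^N/G$ then extends continuously to the cube and is bounded (ibid., Proposition 2.6.4). The volume of $\{|q|\le t\}$ is at most a constant times a positive power of $t$ (Carbery and Wright, 2001).

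Add a slack to the reward as well. An *option* is $o=(a,y)$ with $y\in\{0,2\}^{1+m}$, and its outcome is
$$h(x,o)=(f(x,a)-\nu^*,\,-g(x,a))-y.$$
Call a policy over options a *solution* if its mean outcome $h(\pi)$ is zero. Solutions exist, and their action marginals are optimal. Any policy as in (P) extends to one with $\|h(\pi)\|_\infty\le s$.

**Condition (P).** We construct nonempty option sets $O_0(x)\supseteq O_1(x)\supseteq\cdots$, semialgebraic in $x$, each of which almost surely supports every solution. Let $O_0(x)$ contain all options. Let $\mathcal C_j$ be the convex set of mean outcomes of policies supported on $O_j$.

If $0$ is not in the relative interior of $\mathcal C_j$, choose a unit vector $p$ such that $\langle p,\cdot\rangle$ is nonpositive and not identically zero on $\mathcal C_j$. Set
$$O_{j+1}(x)=\arg\max_{o\in O_j(x)}\langle p,h(x,o)\rangle.$$
The expected maximum is zero. Hence every solution is supported on $O_{j+1}$, and $\dim\mathcal C_{j+1}<\dim\mathcal C_j$.

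Let $G(x)$ be the smallest positive gap to this maximum within $O_j(x)$, or $1$ if there is none. A policy $\pi$ supported on $O_j$ has expected gap at most $|h(\pi)|$. By (F2), it puts mass at most $|h(\pi)|/t+Ct^\alpha$ outside $O_{j+1}$, for every $t>0$. Optimize $t$ and move that mass into $O_{j+1}$. Both the distance moved and the norm of the new mean outcome are $O(|h(\pi)|^{\alpha/(1+\alpha)})$.

After at most $m+1$ steps we reach $O_*$, with $0$ in the relative interior of $\mathcal C_*$. Thus, for some $\beta_*>0$, any $\pi$ supported on $O_*$ can be turned into a solution by mixing in another such policy with weight $|h(\pi)|/(\beta_*+|h(\pi)|)$. Composing these steps proves (P).

**Condition (D).** Apply the last mixing step to the uniform policy on $O_*(x)$. This gives a solution that assigns probability at least some $p_0>0$ to every option in $O_*(x)$.

For $\mu\ge0$, let $G_\mu(x,o)$ be the suboptimality of $o$ for $\langle\mu,h(x,\cdot)\rangle$ among all options. Then $H(\mu)$ is the mean of $G_\mu$ under this solution. Put $X_o=\{x:o\in O_*(x)\}$ and
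$$\chi(\mu)=\max_{x,o}\ \min\big\{1,\ G_\mu(x,o),\ \operatorname{dist}(x,\mathcal X\setminus X_o)\big\}.$$
This function is continuous and semialgebraic. For $|\mu|\le1$, the inner minimum is uniformly Lipschitz in $x$ and vanishes outside $X_o$. Integrating over a neighborhood of a maximizer, with radius proportional to $\chi(\mu)$, gives $H(\mu)\ge\chi(\mu)^{k+1}/C$.

Conversely, $\chi(\mu)=0$ implies $H(\mu)=0$, since the boundary of each semialgebraic set $X_o$ in $\mathcal X$ is null. So $\mathcal N$ is the zero set of $\chi$. Applying (F1) to $\chi$ and $\operatorname{dist}(\cdot,\mathcal N)$ proves (D).

Take $\kappa$ to be the smaller of the two exponents. The rate then follows from Theorem 5.1(ii). ∎
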